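# Finite Order Formulas for the News-Vendor with Shortage Costs Characterize CVaR among Law-Invariant Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gotoh and Takano showed that a news-vendor who minimizes conditional value-at-risk (CVaR) orders a weighted average of two demand quantiles. We prove a converse. Call an order rule a *closed form* if, for every demand with a positive density on a bounded interval, it finds an exactly optimal order from finitely many interior quantiles and expectations. These may be chosen adaptively and combined by arbitrary operations. For the total cost, and for the net loss with a positive shortage penalty, a law-invariant convex risk measure admits a closed form if and only if it is CVaR at some level in $[0,1)$. This holds at each fixed set of prices. If the two slopes of the loss in demand have equal magnitude, we prove it only for expectations of piecewise affine functions. For two or more products, at least one with unequal slopes, we show that only the expected value admits a closed form when the rule must also cover deterministic demand components.

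**Keywords:** news-vendor problem, conditional value-at-risk (CVaR), convex risk measure, closed-form solution, functional equation

## 1 Introduction

A manager who must stock a perishable product before seeing its demand is usually handed a formula: order the critical fractile. One expression serves every demand distribution, and it tells the manager which feature of that distribution to estimate.

Gotoh and Takano [10] found that such a formula survives when the expected loss is replaced by CVaR, with two quantiles in place of one. Their other models behave differently. The mean-CVaR model with shortage costs leads to an equation to be solved numerically, and the multi-product model leads to a linear program.

Later work treats general coherent risk measures (Ahmed-Çakmak-Shapiro [1], Choi-Ruszczyński [4], Choi-Ruszczyński-Zhao [5]) and spectral risk measures (Fichtinger [8], Arıkan-Fichtinger [3]). Without a shortage penalty, the net loss is monotone in demand, and every spectral measure has a one-quantile solution. With shortage costs, the loss is V-shaped, so the ranking of outcomes changes with the order. To our knowledge, it has not been determined which risk measures then admit a general formula.

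We answer this question for formulas built from finitely many quantiles and expectations of demand. **Among law-invariant convex risk measures, CVaR is the only one with such a formula** (Theorem 3.6). The expected value is included as CVaR at level zero. We assume neither coherence nor differentiability, and we require the formula at only one set of prices. The integrands of the expectations may be arbitrary locally bounded Borel functions, except that they must be piecewise affine when the V is exactly symmetric. For several products, under the conditions of Section 4, only the expected value remains (Theorem 4.1). In this sense, the numerical steps in [10] cannot be replaced by formulas.

The theorem also characterizes CVaR through the decisions it produces. Earlier characterizations use risk concentration (Wang-Zitikis [16]) or representability as a minimal expected loss (Embrechts et al. [7]). Cristi-Russo-Zhang [6] show that moments alone can fail to determine even the risk-neutral order. Our rules may also use quantiles and may choose each evaluation after seeing the previous ones.

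The adversary method we use is standard in information-based complexity [15]. We also use the classical device of smoothing a functional equation by integration [11], and the link between finite-dimensional spaces of translates and exponential polynomials [2]. The central construction moves demand between the two arms of the V while keeping the loss distribution fixed. This makes the optimality condition linear for every risk measure.

Section 2 sets up the model and defines closed forms. Section 3 proves the characterization for one product, and Section 4 treats several products. Section 5 discusses the assumptions.

## 2 News-Vendor Problem and Closed-Form Solutions

### 2.1 Notation

Let $\xi$ be the demand and $x$ the order quantity. The unit price $q$, cost $c$, salvage value $r$ and shortage penalty $s$ satisfy $r<c<q$ and $s\ge0$. As in [10], put $E=c-r$, $U=q+s-c$ and $V=q-c$. Both losses of [10] have the form

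$$\mathcal L(x,\xi)=Y_x(\xi)-V_0x,\qquad Y_x(z):=a[x-z]^++b[z-x]^+ .$$

The *net loss* has $(a,b,V_0)=(q-r,\,s,\,V)$, and the *total cost* has $(a,b,V_0)=(E,U,0)$. In both cases $a+b=E+U$. The critical ratio is $\kappa:=U/(E+U)\in(0,1)$.

**Assumption 2.1** $b>0$. That is, the loss is the total cost, or the net loss with $s>0$.

This assumption holds throughout. Let $\mathcal D$ be the class of demand distributions with a density that is positive almost everywhere on a compact interval of $\mathbb R_+$ and zero outside it. For $F\in\mathcal D$ and $\beta\in[0,1)$, Propositions 3.3 and 3.5 of [10] state that $\mathrm{CVaR}_\beta(\mathcal L(x,\xi))$ is minimized by

$$x_\beta=\frac a{a+b}F^{-1}\big(\kappa(1-\beta)\big)+\frac b{a+b}F^{-1}\big(\kappa(1-\beta)+\beta\big).\tag{1}$$

Identities between measurable functions, including constancy on an interval, are meant almost everywhere.

### 2.2 Closed Forms

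If $a\ne b$, every locally bounded Borel function on $\mathbb R$ is called *admissible*. If $a=b$, the admissible functions are the piecewise affine ones with finitely many pieces, jumps being allowed. An *evaluation* of $F$ is either a quantile $F^{-1}(p)$ with $p\in(0,1)$, or an expectation $\mathbb E[w(\xi)]$ with $w$ admissible.

**Definition 2.2** A *closed form* for a risk measure $\rho$ is a deterministic procedure which, for every $F\in\mathcal D$, makes finitely many evaluations of $F$ and returns a minimizer of $\rho(\mathcal L(x,\xi))$. Each evaluation, the decision to stop, and the output may depend arbitrarily on $\rho$, the prices and the earlier results.

No uniform bound on the number of evaluations is imposed. The definition covers all finite nested expressions in $F$, interior values of $F^{-1}$, the mean and the loss function $\mathbb E[\xi-z]^+$. For $a\neq b$ it also covers all moments, partial moments and exponential moments.

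Every impossibility proof below uses the following observation.

**Lemma 2.3** *Let a family of demand distributions be indexed by a subset of a Banach space. Suppose there is a nonempty collection of closed sets of indices, called positions, such that:*

*(P1) no order is optimal for all distributions in a position;*

*(P2) for every evaluation and every $\varepsilon>0$, each position contains a position of diameter below $\varepsilon$ on which that evaluation is constant.*

*Then there is no closed form.*

**Proof.** Answer the successive requests of a procedure by passing to nested positions whose diameters tend to zero. If the procedure stops, its output is wrong somewhere in the current position, by (P1). Otherwise the positions have a common point, and the procedure never stops on that distribution. □

### 2.3 Convex Risk Measures and Optimality

A *law-invariant convex risk measure* is a real functional $\rho$ on the bounded random losses of an atomless probability space. It is convex and nondecreasing, depends only on the distribution, and satisfies $\rho(0)=0$ and $\rho(X+m)=\rho(X)+m$ for constants $m$. We write $\rho(g)$ for its value on a loss with quantile function $g$, where $g(1)=g(1-)$.

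Kusuoka's representation [13], in its convex version ([9, Section 4.5], [12]), gives

$$\rho(g)=\sup_\sigma\Big\{\int_0^1g\sigma\,du-\rho^*(\sigma)\Big\}.\tag{2}$$

Here $\sigma$ ranges over the nondecreasing probability densities on $(0,1)$, and $\rho^*$ takes values in $[0,\infty]$. In particular, $\mathrm{CVaR}_\beta(g)=\int g\sigma_\beta\,du$ with $\sigma_\beta:=1_{(\beta,1)}/(1-\beta)$.

Let $\mathcal N$ be the set of probability measures $\nu=\sigma\,du+\lambda\delta_1$ on $[0,1]$ with $\sigma$ nondecreasing. Their distribution functions are convex on $[0,1)$ and satisfy $\nu[0,u]\le u$, so $\mathcal N$ is weakly compact. By (2), $\rho$ is 1-Lipschitz for $\|f\|_{\mathcal N}:=\sup_{\nu\in\mathcal N}\int|f|\,d\nu$.

For continuous nondecreasing $g$, let $\partial\rho(g)$ consist of those $\nu\in\mathcal N$ with

$$\rho(f)\ge\rho(g)+\int(f-g)\,d\nu\qquad\text{for all continuous nondecreasing }f.$$

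This set contains every weak limit point of a maximizing sequence in (2), so it is nonempty. It is unchanged when a constant is added to $g$. Passing to the limit in its definition gives:

(C) If $\|g_j-g\|_{\mathcal N}\to0$ and $\nu_j\in\partial\rho(g_j)$, then every weak limit point of $(\nu_j)$ lies in $\partial\rho(g)$.

Let $\mathcal G$ be the convex set of absolutely continuous $g$ on $[0,1]$ with $g(0)=0$ and $g'>0$ almost everywhere. These are the quantile functions of distributions with an almost everywhere positive density on an interval $[0,R]$. For $g\in\mathcal G$ and $\nu=\sigma\,du+\lambda\delta_1\in\partial\rho(g)$, we write

$$G=g^{-1},\qquad R=g(1),\qquad h=\sigma\circ G .$$

Thus $h(y)$ is the weight that $\rho$ gives to the loss level $y$.

Let $F\in\mathcal D$, and let $x$ be interior to its support. Then $Y=Y_x(\xi)$ has a quantile function $g\in\mathcal G$. Put $L=\mathcal L(x,\xi)$ and $\tilde L=\mathcal L(\tilde x,\xi)$, whose quantile functions $g_L$ and $g_{\tilde L}$ are continuous. For $\nu\in\partial\rho(g)$, the Hardy-Littlewood rearrangement inequality gives

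$$\rho(\tilde L)-\rho(L)\ge\int(g_{\tilde L}-g_L)\,d\nu\ge\mathbb E[h(Y)(\tilde L-L)]+\lambda(\operatorname{ess\,sup}\tilde L-\operatorname{ess\,sup}L).\tag{3}$$

Convexity of the loss in the order gives

$$\tilde L-L\ge(a+b)(\tilde x-x)(1_{\{\xi<x\}}-\kappa).\tag{4}$$

**Lemma 2.4** *Suppose $\lambda=0$, and put $\alpha=\inf\{y:h(y)>0\}$. If $x-\alpha/a$ and $x+\alpha/b$ are interior to the support of $F$ and $\mathbb E[h(Y)1_{\{\xi<x\}}]=\kappa$, then $x$ is the unique optimal order.*

**Proof.** Since $\mathbb E[h(Y)]=1$, optimality follows from (3) and (4). By convexity, it remains to find a strict inequality for $\tilde x\neq x$ near $x$.

If $\alpha=0$, then $h>0$, and (4) is strict for demands between $x$ and $\tilde x$.

If $\alpha>0$, suppose $\tilde x>x$; the other case is symmetric. Demands just above $x-\alpha/a$ have weight zero. They give a larger $\tilde L$ than demands just above $x+\alpha/b$, which have positive weight. Exchanging the weights on two such events of equal probability shows that the rearrangement inequality in (3) is strict. □

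## 3 Characterization of CVaR for a Single Product

We first show that a closed form forces $\rho$ to weight each loss distribution as some CVaR does. We then show that the confidence level cannot depend on the distribution.

### 3.1 A Functional Equation for the Two Arms of the Loss

The demands $x-y/a$ and $x+y/b$ produce the same loss. Define

$$D_xw(y):=w(x-y/a)-w(x+y/b),\qquad J_x(\delta):=(x-\delta/a,\;x+\delta/b).$$

For a finite-dimensional space $W$ of admissible functions, let $Z(W)$ be the set of finite endpoints of maximal open intervals of constancy of its members. This set is countable. Indeed, among the intervals that contain a given rational interval, distinct left endpoints define distinct nested subspaces of $W$, and so do distinct right endpoints.

An *exponential polynomial* is a solution of a homogeneous linear differential equation with constant coefficients. It is analytic, and its translates span a finite-dimensional space.

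**Lemma 3.1** *Let $W$ be a finite-dimensional space of admissible functions.*

*(i) For every $x$ outside a meagre set, the following holds for all $w\in W$ and $\delta>0$. If $D_xw=0$ on $(0,\delta)$, then $w$ is constant on $J_x(\delta)$. Consequently, either $\delta\in Y_x(Z(W))$, or $w$ is constant on a neighborhood of $\overline{J_x(\delta)}$.*

*(ii) Let $k$ be a function on $(0,\delta)$. If $k\in D_xW$ on $(0,\delta)$ for a set of $x$ that is dense in some interval, then $k=D_0e$ on $(0,\delta)$ for an admissible exponential polynomial $e$.*

**Proof.** Assume $a\ne b$ in parts a) to d).

**a) Smooth selection.** Fix $\delta$. The map $D_x:W\to L^1(0,\delta)$ is continuous in $x$, so every interval contains one on which its rank is a constant $m$. On a smaller open interval $I$, there are $\varphi_1,\dots,\varphi_m\in C_c^\infty(0,\delta)$ such that

$$A_xw:=\Big(\int\varphi_i\,D_xw\,dy\Big)_{i\le m}$$

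has rank $m$. The entries of $A_x$ are convolutions with smooth functions, so they are smooth in $x$. Since $\ker D_x=\ker A_x$, this kernel has a smoothly varying basis after shrinking $I$.

In the situation of (ii), choose a smooth solution $x\mapsto w_x$ of $A_xw_x=(\int\varphi_ik\,dy)_i$. It satisfies $D_xw_x=k$ for a dense set of $x$, hence for all $x\in I$.

**b) Regularity.** Let $x\mapsto w_x\in W$ be smooth, with $D_xw_x=k$ for $x\in I$, where $k=0$ is allowed. Shrink $I$ so that the span $W_1$ of the $w_x$ is the same over every subinterval. We claim that the members of $W_1$ are smooth on $J:=\bigcup_{x\in I}J_x(\delta)$, after changes on null sets.

Write $w_x=v(x)^\top\mathbf w$, where the vector $\mathbf w$ lists a basis of $W_1$. In the coordinates $z=x-y/a$ and $\tilde z=x+y/b$, the equation is

$$v(x)^\top\mathbf w(z)=v(x)^\top\mathbf w(\tilde z)+k(y).$$

On a small rectangle, multiply by $\chi(\tilde z)v(x)$, where $\chi\ge0$ is a smooth bump function, and integrate over $\tilde z$. The right side becomes smooth in $z$; for the term containing $k$, use $y$ as the variable of integration. The left side becomes $M(z)\mathbf w(z)$, where $M(z)=\int\chi\,vv^\top d\tilde z$ is smooth. This matrix is positive definite, because the values of $v$ on any subinterval span the whole space.

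Hence $\mathbf w$ is smooth near $z$, and by symmetry near $\tilde z$. These points cover $J$, which proves the claim.

**c) Proof of (i).** Take $\delta=1/j$ and apply b) to each member of a smooth basis of the kernel. On a smaller interval $I$, all kernels $\ker D_x$ then lie in one finite-dimensional space $W_2$ of functions smooth on $I$. If $w\in\ker D_x$, then

$$(-1/a)^iw^{(i)}(x)=(1/b)^iw^{(i)}(x)\qquad(i\ge1).$$

As $a\ne b$, all these derivatives vanish.

Shrink $I$ so that the space $\{w'|_I:w\in W_2\}$ has minimal dimension. Smooth functions with identically zero Wronskian are linearly dependent on some subinterval. So, unless this space is zero, a basis has nowhere vanishing Wronskian on a further subinterval. For $x$ in that subinterval, every $w\in\ker D_x$ is constant near $x$. Thus, for each $j$, the points where this conclusion fails form a nowhere dense set.

Exclude these sets for all $j$. Also exclude the countably many $x$ with $Y_x(z)=Y_x(\tilde z)$ for some $z<x<\tilde z$ in $Z(W)$. Now suppose $D_xw=0$ on $(0,\delta)$, and let $(z,\tilde z)\ni x$ be the maximal interval of constancy of $w$. If it does not contain $J_x(\delta)$, then, say, $Y_x(z)<\min\{\delta,Y_x(\tilde z)\}$, where $Y_x(\pm\infty)=\infty$. The equation $w(x-y/a)=w(x+y/b)$ extends the constancy beyond $z$, a contradiction.

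**d) Proof of (ii).** Take $w_x$ as in a) and b), and shrink $I$ so that derivatives of members of $W_1$ are bounded on $J$. Differentiating $D_xw_x=k$ in $x$ gives

$$D_x(\partial_xw_x+w_x')=0 .$$

Apply (i) to the span of $W_1$ and these derivatives, the latter extended by zero outside $J$. We obtain $\partial_xw_x'+w_x''=0$ on $J_x(\delta)$ for a dense set of $x$, and by continuity for all $x\in I$.

Therefore $\phi(z):=w_x'(x+z)$, for $z\in J_0(\delta)$, does not depend on $x$. On each compact subinterval, all small translates of $\phi$ lie in one finite-dimensional space, and hence so do all its derivatives. Thus $\phi$ is an exponential polynomial. Any primitive $e$ of $\phi$ satisfies $k=D_0e$.

**e) Equal slopes.** If $a=b$, the members of $W$ have a common finite set of breakpoints. Away from that set, $D_xw=0$ near zero forces $w$ to be constant near $x$. The last paragraph of c) then gives (i).

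For (ii), given $y_0\in[0,\delta)$, choose $x$ in the dense set so that neither $x-y_0/a$ nor $x+y_0/b$ is a breakpoint. This shows that $k$ is locally affine and $k(0+)=0$. Hence $k=D_0e$ with $e$ linear. □

### 3.2 Demands with a Prescribed Loss Distribution

Fix $g\in\mathcal G$. Let $\Pi$ be the open set of $\pi\in L^\infty(0,R)$ with $0<\operatorname{ess\,inf}\pi$ and $\operatorname{ess\,sup}\pi<1$. Given $x>R/a$ and $\pi\in\Pi$, draw $Y$ from $G$ and put

$$\xi=\begin{cases}x-Y/a&\text{with probability }\pi(Y),\\ x+Y/b&\text{otherwise.}\end{cases}$$

Its distribution $F_{x,\pi}$ belongs to $\mathcal D$ and has support $\overline{J_x(R)}$. The variable $Y_x(\xi)=Y$ has distribution $G$ for every $(x,\pi)$, and

$$\mathbb E_{x,\pi}[w(\xi)]=\int w(x+y/b)\,dG(y)+\int\pi\,D_xw\,dG.\tag{5}$$

All evaluations are continuous in $(x,\pi)$.

Let $h\ge0$ be nondecreasing with $\int h\,dG=1$. We call $h$ a *step* if it is a multiple of $1_{\{y>\alpha\}}$ for some $\alpha\in[0,R)$. We say that $h$ has a *zero of finite order* if $h(0+)=0$ and $h(y)\ge y^N$ on $(0,1/N)$ for some integer $N$.

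**Proposition 3.2** *There is no closed form in either of the following situations.*

*(A) The order $x$ is uniquely optimal for $F_{x,\pi}$ for all $x>R/a$ and all $\pi$ in a nonempty open subset of $\Pi$.*

*(B) The order $x$ is uniquely optimal for $F_{x,\pi}$ whenever $\int h\pi\,dG=\kappa$, where $h$ is not a step and has no zero of finite order.*

**Proof.** We prove (B) using Lemma 2.3. For (A), replace $\Pi$ by the given open set, omit $h$ and its constraint, and put $\gamma=0$ throughout.

**a) Regular and generic points.** Let $W$ be a finite-dimensional space of admissible functions. If $h$ agreed with a nonzero function $D_0e$ on some $(0,\delta)$, with $e$ analytic, it would have a zero of finite order. Lemma 3.1(ii), applied to rational $\delta$, therefore shows that every $x$ outside a meagre set has the property

$$h\in D_xW\text{ on }(0,\delta)\quad\Longrightarrow\quad h=0\text{ on }(0,\delta)\qquad(0<\delta\le R).\tag{6}$$

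Call $x$ *regular* for $W$ if every relation $D_xw+\gamma h=0$ on $(0,R)$, with $w\in W$ and $\gamma\in\mathbb R$, forces $\gamma=0$ and forces $w$ to be constant on a neighborhood of $\overline{J_x(R)}$. Regular points form an open set, because linear independence in $L^1(G)$ persists under small changes of $x$.

Write $W_z=W+\operatorname{span}\{1_{(-\infty,z]}\}$. Call $x$ *generic* for $W$ if the following hold for $\hat W=W$ and for every $\hat W=W_z$ with $z\in Z(W)$:

- Property (6) and the conclusion of Lemma 3.1(i) hold for $\hat W$ at $x$.
- The set $Y_x(Z(\hat W))$ contains neither $R$ nor an endpoint of a maximal interval of constancy of $h$.

The nongeneric points form a meagre set. A generic point is regular for all these spaces $\hat W$.

**b) Positions.** Consider the closed sets

$$S=\Big\{\theta=(x,\pi):\ \|\theta-\theta_0\|\le\varepsilon,\ \int h\pi\,dG=\kappa,\ \mathbb E_\theta[w]=\mathbb E_{\theta_0}[w]\ \text{ for all }w\in W\Big\}.$$

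Here $\theta_0=(x_0,\pi_0)$ satisfies $\int h\pi_0\,dG=\kappa$, the point $x_0$ is regular for $W$, and the ball lies in $(R/a,\infty)\times\Pi$. The positions will be the sets of this form contained in an initial one, $S_0$, chosen in c).

Let $w_1,\dots,w_m$ be a basis of a complement of $\ker D_{x_0}$ in $W$. The functions $h,D_{x_0}w_1,\dots,D_{x_0}w_m$ are independent in $L^1(G)$, so they have a dual system of bounded functions. Add a linear combination of these dual functions to $\pi_0$. By (5), the constraints for $h,w_1,\dots,w_m$ become a square linear system, continuous in $x$ and nonsingular at $x_0$. The constraints for $w\in\ker D_{x_0}$ hold automatically near $x_0$, by regularity.

Hence $S$ contains a continuous curve $(x,\pi_x)$ through $\theta_0$. It lies strictly inside the ball, and $x$ ranges over an open interval $I$ of regular points. This proves (P1).

It also proves (P2) for the expectation of any admissible $w$. Choose $x\in I$ generic for $W+\operatorname{span}\{w\}$, and take a small position for that space centered at $(x,\pi_x)$.

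**c) The initial position.** Call $h$ *exceptional* if $h(0+)>0$ and $h-h(0+)=D_0e$ on $(0,R)$ for an admissible exponential polynomial $e$. If $h$ is not exceptional, take $S_0$ with $W=\{0\}$ and $\pi_0\equiv\kappa$.

If $h$ is exceptional, then $e$ is nonconstant, since $h$ is not a step. There is $\pi_0\in\Pi$ with $\int h\pi_0\,dG=\kappa$ and

$$\int e'(y/b)\,dG+\int\pi_0\,D_0e'\,dG\ne0.\tag{7}$$

Otherwise $D_0e'$ would be a multiple of $h$, and letting $y\downarrow0$ would give $D_0e'=0$. Then $e'$ would be constant, by comparison of Taylor coefficients if $a\ne b$, and because $e$ is affine if $a=b$. The failure of (7) would make this constant zero, a contradiction.

Take $W$ to be the span of the translates of $e$, and take $x_0$ regular for it. The function $\mu(z):=\mathbb E_\theta[e(\xi-z)]$ is then the same for all $\theta\in S_0$, and $\mu'(x_0)\ne0$ by (7). Choose the radius so small that $\mu$ is strictly monotone over the range of $x$ in $S_0$. By (5),

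$$\mu(x)=\int e(y/b)\,dG+\kappa-h(0+)F_{x,\pi}(x)\qquad\text{on }S_0.$$

So in the exceptional case we have, for each $p$:

$$F_{x,\pi}(x)=p\ \text{ holds on }S_0\text{ for at most one value of }x.\tag{8}$$

**d) Quantile evaluations.** It remains to prove (P2) for $t(\theta):=F_\theta^{-1}(p)$. Put $\tau=Y_x(t)\in[0,R)$, so that $D_x1_{(-\infty,t]}=1_{\{y>\tau\}}$. Let $S^\circ$ consist of the points of $S$ strictly inside the ball with $x\in I$.

Suppose that $1_{\{y>\tau\}}\notin D_xW+\operatorname{span}\{h\}$ at some point of $S^\circ$. Then $x$ is regular for $W_t$. A small position for $W_t$ centered there has $F(t)=p$ throughout, as required.

We may therefore assume that at every point of $S^\circ$,

$$1_{\{y>\tau\}}=D_xw+\gamma h\ \text{ on }(0,R)\qquad\text{for some }w\in W,\ \gamma\in\mathbb R.\tag{9}$$

Distinct functions $1_{\{y>\tau\}}$ are linearly independent. So for fixed $x$, only finitely many values of $\tau$, and hence of $t$, can occur. The corresponding set of $\pi$ is convex, and $t$ is continuous. Thus $t=t(x)$ depends only on $x$, and it does so continuously.

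*The equality $t(x)=x$ cannot hold on an interval.* If it did, (9) would read $1=D_xw+\gamma h$. Almost every $x$ is a Lebesgue point of all members of $W$. At such points, averaging over $(0,\eta)$ and letting $\eta\downarrow0$ gives $\gamma h(0+)=1$. Hence $h(0+)>0$ and $h-h(0+)\in D_xW$. By Lemma 3.1(ii), $h$ is exceptional, and (8) is contradicted. We may thus replace $I$ by a subinterval on which $\tau>0$.

*For generic $x\in I$ we have $\tau\in Y_x(Z(W))$.* By (6) and (9), both $\gamma h$ and $D_xw$ vanish on $(0,\tau)$. Let $\delta\in[\tau,R]$ be maximal such that $D_xw=0$ on $(0,\delta)$. Since $h$ is not a step, $\delta<R$, and Lemma 3.1(i) gives $\delta\in Y_x(Z(W))$. If $\delta>\tau$, then $\gamma h=1$ on $(\tau,\delta)$ and on no longer interval starting at $\tau$. So $\delta$ ends a maximal interval of constancy of $h$, contrary to genericity. Hence $\tau=\delta$.

By Baire's theorem, there is now a single $z\in Z(W)$ with $Y_x(t(x))=Y_x(z)>0$ on an open subinterval $I'$. By continuity, one of two cases holds throughout $I'$.

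⟨⟨ **case 1.** $t(x)$ and $z$ lie on the same side of $x$ ⟩⟩ Then $t(x)=z$. The evaluation is constant on any sufficiently small position for $W$ centered at $(x,\pi_x)$ with $x\in I'$.

⟨⟨ **case 2.** They lie on opposite sides ⟩⟩ The interval between them is $\{Y_x\le\tau\}$, so

$$|p-F_{x,\pi_x}(z)|=G(Y_x(z)).$$

The right side is strictly monotone on $I'$. At a generic $x_1\in I'$, however, (9) reads $\gamma h=D_{x_1}(1_{(-\infty,z]}-w)$. By regularity for $W_z$, the function $1_{(-\infty,z]}-w$ is constant on a neighborhood of the support. Since $\mathbb E[w]$ is fixed on $S$, the value $F_{x,\pi_x}(z)$ is constant for $x$ near $x_1$. So this case cannot occur.

This proves (P2), and Lemma 2.3 applies. □

### 3.3 Weights of a Risk Measure with a Closed Form

**Proposition 3.3** *If $\rho$ has a closed form, there is a function $\beta:\mathcal G\to[0,1)$, continuous for the uniform norm, such that $\partial\rho(g)=\{\sigma_{\beta(g)}\,du\}$ for every $g\in\mathcal G$.*

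**Proof.** Let $\nu=\sigma\,du+\lambda\delta_1\in\partial\rho(g)$, and put $P=\int h\pi\,dG$. Under $F_{x,\pi}$, the largest loss of the order $x$ occurs at both ends of the support. Thus (3) and (4) give

$$\rho(\tilde L)-\rho(L)\ge(a+b)\,|\tilde x-x|\cdot\begin{cases}P+\lambda-\kappa&\text{if }\tilde x>x,\\ \kappa-P&\text{if }\tilde x<x.\end{cases}\tag{10}$$

Suppose $\lambda>0$. At $\pi\equiv\kappa$ we have $P=\kappa(1-\lambda)$, so both bounds are positive for all nearby $\pi$. This contradicts Proposition 3.2(A). Hence no subgradient has an atom.

Suppose there are two distinct subgradients. Their weights $h_0,h_1$ both integrate to one, so they are linearly independent. Thus $\int h_0\pi\,dG<\kappa<\int h_1\pi\,dG$ on a nonempty open subset of $\Pi$. Using $h_1$ in (10) for $\tilde x>x$, and $h_0$ for $\tilde x<x$, again contradicts (A).

Each $g\in\mathcal G$ therefore has a unique subgradient $\sigma_g\,du$, which is weakly continuous in $g$ by (C). By Lemma 2.4 and Proposition 3.2(B), its weight $h_g$ is a step or has a zero of finite order. We now exclude weights that are not steps.

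Give $\mathcal G$ the metric $\|g'-\tilde g'\|_{L^1}$. It is a $G_\delta$ subset of the positive cone of $L^1$, hence a Baire space. The measures $\sigma_\beta\,du$, together with $\delta_1$, form a compact set. So $O:=\{g:h_g\text{ is not a step}\}$ is open. If $O$ is nonempty, one of the sets

$$O_N=\{g\in O:\ h_g(y)\ge y^N\text{ on }(0,1/N)\}$$

is dense in a ball around some $g_0\in O$.

Take $\eta>0$ smaller than both $1/N$ and the radius of this ball. Choose $g_j\in O_N$ within distance $1/j$ of the function $g_0(u)+\eta\min\{ju,1\}$. Since $\nu[0,1/j]\le1/j$ for all $\nu\in\mathcal N$, we have $\|g_j-(g_0+\eta)\|_{\mathcal N}\to0$. By (C), $\sigma_{g_j}\,du\to\sigma_{g_0}\,du$ weakly.

For fixed $u\in(0,1)$ and large $j$, we have $g_j(u)>\eta$, so $\sigma_{g_j}\ge\eta^N$ on $[u,1)$. It follows that $\sigma_{g_0}\ge\eta^N$ on $(0,1)$. This contradicts $h_{g_0}(0+)=0$, so $O$ is empty. □

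### 3.4 Constancy of the Confidence Level

Proposition 3.3 still allows the level to vary with the loss distribution. We first show that the level is tied to the expected excess

$$m_g(\beta):=\int_\beta^1\big(g(u)-g(\beta)\big)\,du=\int_\beta^1(1-u)g'(u)\,du .$$

**Lemma 3.4** *Suppose $\rho$ has a closed form. Let $g,\tilde g\in\mathcal G$ and $\beta_0=\beta(g)>0$. If $m_{\tilde g}(\beta_0)=m_g(\beta_0)$, then $\beta(\tilde g)=\beta_0$.*

**Proof.** First suppose that $\tilde g-g$ equals a constant $\gamma$ on an open interval $I\ni\beta_0$. Then $\int(\tilde g-g)\sigma_{\beta_1}du=\gamma$ for every $\beta_1\in I$.

Put $g_t=(1-t)g+t\tilde g$, and suppose $\beta_1:=\beta(g_t)\in I$. The subgradient inequalities at $g$ and $g_t$ together give $\rho(g_t)=\rho(g)+t\gamma$. Hence $\sigma_{\beta_1}du$ is also a subgradient at $g$, and $\beta_1=\beta_0$. The set $\{t\in[0,1]:\beta(g_t)=\beta_0\}$ is therefore open and closed, so it contains $1$.

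In general, replace $\tilde g'$ by $g'$ on $(\beta_0-\eta,\beta_0+\eta)$, and rescale $\tilde g'$ on $(\beta_0+\eta,1)$ to restore the expected excess. The resulting functions converge uniformly to $\tilde g$ as $\eta\downarrow0$. Continuity of $\beta(\cdot)$ completes the proof. □

The next lemma is stated in $\mathbb R^n$ for use in Section 4. There, evaluations are expectations of locally bounded Borel functions and interior quantiles of linear combinations of the demands. A function is piecewise affine if it is affine on each cell of a finite arrangement of hyperplanes.

Let $K\subset\mathbb R^n_+$ be a compact box and $\Theta\subset\mathbb R^3$. For $\theta\in\Theta$, let $\Psi_\theta:K\to\mathbb R^3$ be piecewise affine and let $\zeta(\theta)\in\mathbb R^3$. Assume that $\theta\mapsto\Psi_\theta$ is continuous in $L^1(K)$ and that $\zeta$ is continuous. A probability density $f\in L^\infty(K)$ *fits* $\theta$ if $\operatorname{ess\,inf}f>0$ and $\int\Psi_\theta f=\zeta(\theta)$.

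**Lemma 3.5** *There is no closed form if some density fits some $\theta$ and the following hold.*

*(i) Every density fitting $\theta$ has the unique optimal order $x(\theta)$, and $x(\cdot)$ is constant on no nonempty relatively open subset of $\Theta$.*

*(ii) For each finite set $\mathcal H$ of hyperplanes and each $p\in(0,1)$, a dense set of $\theta\in\Theta$ has the following property. If $f$ fits $\theta$ and a hyperplane $H$ bounds a half-space of $f$-probability $p$, then no nontrivial combination of the components of $\Psi_\theta$ is affine on every cell of $\mathcal H\cup\{H\}$.*

**Proof.** Let $W\subset L^\infty(K)$ be finite-dimensional and contain the constants. Its piecewise affine members form a subspace, so one finite arrangement $\mathcal H(W)$ serves for all of them. Take as positions the sets

$$\Big\{f:\ \|f-f_0\|_\infty\le\varepsilon,\ \int wf=\int wf_0\ \text{ for all }w\in W\Big\}.$$

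Here $0<\varepsilon<\operatorname{ess\,inf}f_0$, and $f_0$ fits some $\theta_0$ for which the components of $\Psi_{\theta_0}$ are independent modulo $W$. In both applications below, these components are independent modulo constants for every $\theta$. We include this among the hypotheses, so that an initial position exists.

As in part b) of the proof of Proposition 3.2, a nonsingular linear system shows that every $\theta$ near $\theta_0$ is fitted by a density in the position, strictly inside the ball. With (i), this gives (P1).

For the expectation of $w$, move to a nearby $\theta$ supplied by (ii) for $\mathcal H(W+\operatorname{span}\{w\})$. The components of $\Psi_\theta$ are independent modulo the enlarged space.

For a quantile at level $p$, move to a nearby $\theta$ supplied by (ii) for $\mathcal H(W)$ and $p$, and take a density in the position, strictly inside the ball, that fits it. Adjoin to $W$ the indicator of the half-space defined by the requested quantile of this density. If a nontrivial combination of the components equaled a multiple of this indicator plus some $w\in W$, then $w$ would be piecewise affine, contradicting (ii).

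In both cases, a small position for the enlarged space gives (P2). □

Suppose now that $\rho$ has a closed form and that $\beta(\cdot)$ is not constant. Since $\mathcal G$ is convex, the range of $\beta(\cdot)$ contains an open interval $B\subset(0,1)$. For each $\beta\in B$, choose $g$ with $\beta(g)=\beta$ and put $m(\beta)=m_g(\beta)>0$.

The function $m$ is nondecreasing. Indeed, if $\beta_1<\beta_2$ and $m(\beta_1)>m(\beta_2)$, a positive derivative $g'$ can be chosen with $m_g(\beta_i)=m(\beta_i)$ for both $i$. Lemma 3.4 would then assign two levels to $g$. Hence the continuity points of $m$ form a dense set $B_0\subset B$.

Take $K=[0,T]$ and $\theta=(\beta,z_1,z_2)$ with $\beta\in B_0$ and $0<z_1<z_2<T$. Define fitting by

$$F(z_1)=\kappa(1-\beta),\qquad F(z_2)=\kappa(1-\beta)+\beta,\qquad \mathbb E\big[a[z_1-\xi]^++b[\xi-z_2]^+\big]=m(\beta).\tag{11}$$

The three integrands are independent modulo constants. For any $\beta\in B_0$, the uniform density fits some $(\beta,z_1,z_2)$ when $T$ is suitably chosen, since the last expectation is then proportional to $T$.

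To check (i), put $x=(az_1+bz_2)/(a+b)$ and $\alpha=Y_x(z_1)=Y_x(z_2)$. By (11), the quantile function $g$ of $Y_x(\xi)$ satisfies $g(\beta)=\alpha$ and $m_g(\beta)=m(\beta)$. By Lemma 3.4, its weight is $h=1_{\{y>\alpha\}}/(1-\beta)$. Thus

$$\mathbb E[h(Y)1_{\{\xi<x\}}]=\frac{F(z_1)}{1-\beta}=\kappa,$$

and Lemma 2.4 shows that $x$ is uniquely optimal.

To check (ii), take $z_1,z_2\notin\mathcal H$, and take $\beta$ so that neither probability in (11) equals $p$ or $1-p$. Such $\theta$ are dense, and the point $H$ differs from $z_1$ and $z_2$. Every nontrivial combination of the three integrands has a jump or a kink at $z_1$ or $z_2$.

Lemma 3.5 now gives a contradiction. Therefore $\beta(\cdot)$ is a constant $\beta$.

The subgradient inequalities then show that $\rho-\mathrm{CVaR}_\beta$ is constant on $\mathcal G$, and letting $g\to0$ shows that the constant is zero. Every bounded quantile function $g$ is a $\|\cdot\|_{\mathcal N}$-limit of members of $\mathcal G+\mathbb R$. For example, extend $g$ by $g(1)$ to the right and use $u\mapsto j\int_u^{u+1/j}g+u/j$. Hence $\rho=\mathrm{CVaR}_\beta$ on all bounded losses.

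Together with formula (1), this proves our main result.

**Theorem 3.6** *Fix the prices and one of the two losses, subject to Assumption 2.1. A law-invariant convex risk measure $\rho$ has a closed form in the sense of Definition 2.2 (with piecewise affine integrands if $a=b$) if and only if $\rho=\mathrm{CVaR}_\beta$ for some $\beta\in[0,1)$. In that case the two nonadaptive quantile evaluations in (1) suffice.*

**Corollary 3.7** *In the setting of Theorem 3.6, none of the following has a closed form:*

- *the mean-CVaR models (17) and (23) of [10], with $\lambda>0$ and $\beta\in(0,1)$;*
- *any spectral risk measure other than a CVaR;*
- *the entropic risk measure with positive risk aversion;*
- *an expectile at a level in $(1/2,1)$;*
- *the mean-upper-semideviation measure with weight in $(0,1]$.*

For the first item, note that both models are equivalent to minimizing $(\mathbb E+\lambda\,\mathrm{CVaR}_\beta)/(1+\lambda)$ of the respective loss.

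## 4 Closed-Form Solutions for Multiple Products

Consider $n\ge2$ products, without constraints, and the total loss $\sum_i\mathcal L_i(x_i,\xi_i)$. A closed form may now evaluate expectations of locally bounded Borel functions of $\boldsymbol\xi$ and interior quantiles of linear combinations of its components.

We require it to work for every nonnegative demand vector of the following kind. Some components, possibly none, are deterministic. The others have a joint density that is positive almost everywhere on a compact box and zero elsewhere.

**Theorem 4.1** *Let $n\ge2$, let $b_i>0$ for all $i$, and let $a_i\ne b_i$ for at least one $i$. A law-invariant convex risk measure has a closed form for this problem if and only if it is the expected value.*

**Proof.** The expected loss is minimized by the marginal quantiles at the levels $\kappa_i$.

Conversely, suppose $\rho$ has a closed form. Make all demands deterministic except that of one product with $a_i\ne b_i$. The other products add only a deterministic term to the objective, so we obtain a closed form for that product alone. By Theorem 3.6, $\rho=\mathrm{CVaR}_\beta$.

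Suppose $\beta>0$. By the same reduction we may take $n=2$. Let $K=[0,1]^2$, and put $Y(\boldsymbol z)=Y_{x_1}(z_1)+Y_{x_2}(z_2)$, each term with its own slopes. Let $\Theta$ consist of the triples $(x_1,x_2,\alpha)$ with $\alpha>0$ for which the quadrilateral $\{Y\le\alpha\}$ lies in the interior of $K$. Define fitting by

$$\mathbb P\{Y>\alpha\}=1-\beta,\qquad\mathbb P\{Y>\alpha,\ \xi_i<x_i\}=\kappa_i(1-\beta)\quad(i=1,2).\tag{12}$$

The lines $z_i=x_i$ split the outside of the quadrilateral into four pieces. We obtain a fitting density by spreading mass $\beta$ over the quadrilateral and dividing mass $1-\beta$ among these pieces in the product proportions given by $\kappa_1$ and $\kappa_2$.

By the formula $\mathrm{CVaR}_\beta(X)=\min_\alpha\{\alpha+\mathbb E[X-\alpha]^+/(1-\beta)\}$ of [14], the problem is to minimize the convex function

$$\alpha+\frac{\mathbb E[Y-\alpha]^+}{1-\beta}-\sum_iV_{0,i}x_i$$

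over $(x_1,x_2,\alpha)$. Equations (12) are its first-order conditions.

The minimizer is unique. Two distinct nearby triples define different quadrilaterals, so some open set of demands lies inside one and outside the other. For these demands, $[Y-\alpha]^+$ is not affine along the segment joining the triples. This verifies Lemma 3.5(i).

A combination of the three indicators in (12) vanishes on the quadrilateral. On the four outer pieces, it takes values of the form

$$\gamma_0,\qquad\gamma_0+\gamma_1,\qquad\gamma_0+\gamma_2,\qquad\gamma_0+\gamma_1+\gamma_2 .$$

If three of these vanish, so does the fourth. A nontrivial combination therefore jumps across at least two edges, which lie on distinct lines. In particular, the indicators are independent modulo constants.

For a dense set of triples, no edge lies on a line of a given finite set $\mathcal H$. One further line $H$ cannot account for both jumps. This verifies Lemma 3.5(ii), so no closed form exists. Hence $\beta=0$. □

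## 5 Concluding Remarks

With shortage costs, the formula of Gotoh and Takano exhausts what finitely many quantiles and admissible expectations can achieve for law-invariant convex risk measures. Either two fixed quantiles suffice, or no finite adaptive procedure works for all of $\mathcal D$.

Two of our restrictions are necessary. If $b=0$, a spectral measure with spectrum $\sigma$ has the solution $F^{-1}(p)$, where $\int_{1-p}^1\sigma\,du=\kappa$ (see [3, 8]). If the endpoints of the support could be evaluated, the maximal loss would also have a formula, namely (1) with $\beta=1$.

We do not know whether the restriction to piecewise affine integrands is necessary when $a=b$. It does not affect formulas required to hold at all prices, since one set of prices with $a\ne b$ already forces CVaR.

Our results concern exact formulas valid for a whole class of distributions. They do not rule out explicit solutions for particular parametric demands, or fast numerical approximation. Nonconvex criteria, and formulas that use nonlinear functionals of demand such as distorted expectations, remain to be classified.
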